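# Error Exponents with an Unknown Mismatch Radius: The Sharp Fraction 1 − 2/e for Relative Entropy Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary hypothesis testing on a finite alphabet when the true distributions satisfy $D(\hat P_i\|P_i)\le R$ for given full-support $\hat P_1,\hat P_2$, and the common radius $R$ is unknown. We construct one test whose worst-case Bayes error exponent is, at every $R$, at least $1-2/e$ times that of the best test designed for that $R$. No larger constant holds for all $\hat P_1,\hat P_2$. The mismatched likelihood ratio test guarantees no positive fraction once its likelihood ratio takes four or more values.

## I. Introduction and Preliminaries

Let $x_1,\dots,x_n$ be drawn i.i.d. from $P_1$ or $P_2$ on a finite alphabet $\mathcal X$, and let $\hat T$ be their type. The tester knows a pair $W=(\hat P_1,\hat P_2)$ of distinct distributions, which have full support unless stated otherwise. Logarithms are natural and $\bar x=1-x$. Binary entropy and binary relative entropy are denoted by $h$ and $d(\cdot\|\cdot)$.

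Following Boroumand and Guillén i Fàbregas [1], mismatch is measured by the balls
$$\mathcal B(\hat P,R)=\{P: D(\hat P\|P)\le R\}.$$
A test $\phi$ is a sequence of possibly randomized maps $\mathcal X^n\to\{1,2\}$. Its worst-case exponents are
$$E_i^L(\phi,R)=\inf_{P\in\mathcal B(\hat P_i,R)}\ \liminf_{n\to\infty}-\tfrac1n\log P^n[\phi\ne i],$$
and its worst-case Bayes exponent is $E^L=\min\{E_1^L,E_2^L\}$. For known $R$, the best value of $E^L$ is the least Chernoff information between the balls (see Lemma 1):
$$E^*(R)=\min_{P_i\in\mathcal B(\hat P_i,R)}\ \min_Q\ \max\{D(Q\|P_1),D(Q\|P_2)\}.\tag{1}$$

The pair $W$ is also a binary-input channel. With $M_\pi=\bar\pi\hat P_1+\pi\hat P_2$, its mutual information $I_W(\pi)$ satisfies
$$\bar\pi D(\hat P_1\|P)+\pi D(\hat P_2\|P)=I_W(\pi)+D(M_\pi\|P)\tag{2}$$
for every $P$. Let $K$ be its capacity, attained at $\pi=w$, and let $M=M_w$. Then $D(\hat P_1\|M)=D(\hat P_2\|M)=K$ [3]. Hence the balls are disjoint, and $E^*(R)>0$, exactly when $R<K$.

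It was shown in [1], [2] that the likelihood ratio test built on $W$ loses an amount of order $\sqrt R$ from its exponents for small $R$. That test does not use $R$. In this paper we ask how close any test that does not use $R$ can stay to the whole curve $E^*(R)$. The fraction that can be guaranteed for every $W$ is exactly
$$\xi=1-2/e\approx0.264 .$$

Minimax tests for divergence balls of known radius are derived in [4], [5]. For contamination models, [6] shows that calibrating to a slightly wrong level can cost a polynomial factor in samples or make the test fail. Our criterion is of the competitive minimax type introduced by Feder and Merhav [7], who express the best fraction as an optimization depending on the problem. We know of no earlier bound for divergence balls that is uniform over all pairs $W$ and all radii.

## II. Mismatched Likelihood Ratio Testing with Unknown Radius

Let $\hat\phi_\gamma$ decide 2 when $\mathbb E_{\hat T}[\log(\hat P_2/\hat P_1)]\ge\gamma$.

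**Theorem 1.** *If $\hat P_2/\hat P_1$ takes at least four values, there is an $R<K$ such that $E^L(\hat\phi_\gamma,R)=0$ for every $\gamma$.*

The test of [1] thus fails while $E^*(R)$ is still positive, even if its threshold is tuned to $R$.

## III. Comparison of Mismatched Testing Problems

Define
$$F(Q,\hat P,R)=\min_{P\in\mathcal B(\hat P,R)}D(Q\|P).$$
This function is convex, non-increasing and lower semicontinuous in $R$. By (2) and convex duality,
$$F(Q,\hat P,R)=\sup_{0<\pi<1}\ \big[I_{(Q,\hat P)}(\pi)-\pi R\big]/\bar\pi.\tag{3}$$
Let $\mathcal S(W)$ be the set of $(R_1,R_2,E_1,E_2)\in\mathbb R_+^4$ for which some $Q$ satisfies $F(Q,\hat P_i,R_i)\le E_i$ for both $i$. It is closed, convex and upward closed.

Call a pair of functions $(e_1,e_2)$ *achievable* if one test has $E_i^L(\phi,R)\ge e_i(R)$ for both $i$ and all $R$. The following criterion is a standard argument; see [7], [8]. Zero probabilities are allowed in Lemma 1 and Theorem 2.

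**Lemma 1.** *For every test $\phi$ and distribution $Q$, there is an $i$ such that $E_i^L(\phi,R)\le F(Q,\hat P_i,R)$ for all $R$. A pair $(e_1,e_2)$ is achievable if and only if no point of $\mathcal S(W)$ has both $E_1<e_1(R_1)$ and $E_2<e_2(R_2)$. In that case it is achieved by deciding 1 exactly when $F(\hat T,\hat P_1,R)<e_1(R)$ for some $R$.*

A channel $W$ is *more capable* than $V$, written $W\succeq V$, if $I_W(\pi)\ge I_V(\pi)$ for all $\pi$ [9].

**Theorem 2.** *For pairs $W,V$ on possibly different finite alphabets, the following are equivalent:*

*(a) $W\succeq V$;*

*(b) $\mathcal S(W)\subseteq\mathcal S(V)$;*

*(c) every $(e_1,e_2)$ achievable for $V$ is achievable for $W$.*

An *erasure pair* has the form $\hat P_1=(p_1,\bar p_1,0)$, $\hat P_2=(0,\bar p_2,p_2)$.

**Lemma 2.** *For every full-support $W$, there are an erasure pair $W_e$ and a pair $W_b$ on two symbols, both with the capacity of $W$, such that $W_e\succeq W\succeq W_b$.*

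*Remark 1.* For symmetric channels, Lemma 2 is the known extremality of the binary erasure and binary symmetric channels [10]; see [11] for coding exponents. For asymmetric channels, the binary symmetric channel is no longer extremal [12]. Our proof matches the optimal input as well as the capacity.

## IV. Optimal Testing with Unknown Radius

The extremal pair is the Z-channel $(\mathrm{Bern}(0),\mathrm{Bern}(p))$. Its optimal output $\mathrm{Bern}(q)$ and capacity $K$ satisfy
$$q/\bar q=p\,\bar p^{\,\bar p/p},\qquad K=-\log\bar q=d(p\|q).\tag{4}$$
The capacity increases strictly from $0$ to $\log 2$ with $p$. Throughout, $p$ and $q$ are determined from $K$ by (4). For $R\le K$, define
$$Z_K(R)=d(q\|b),\qquad\text{where } b\in[q,p]\text{ solves } d(p\|b)=R,\tag{5}$$
and set $Z_K(R)=0$ for $R>K$. Let $\phi^*$ decide 1 exactly when
$$F(\hat T,\hat P_1,R)<Z_K(R)\quad\text{for some }R.\tag{6}$$

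**Theorem 3.** *For every full-support pair of capacity $K$, both $i$, and all $R\le K$,*
$$E_i^L(\phi^*,R)\ \ge\ Z_K(R)\ \ge\ \frac{2}{(e-1)^2}\big(\sqrt K-\sqrt R\big)^2.\tag{7}$$
*Conversely, let $0\le R<K<\log 2$ and $\varepsilon>0$. There is a full-support binary pair of capacity $K$ for which every test with $E_1^L(\phi,R')>0$ for all $R'<K$ has $E_2^L(\phi,R)\le Z_K(R)+\varepsilon$.*

Unlike the expansion in [1], the bound (7) has no remainder term and stays positive until the balls meet. Our main result compares it with the known-radius optimum.

**Theorem 4.** *For every finite alphabet and every full-support pair,*
$$E^L(\phi^*,R)\ \ge\ (1-2/e)\,E^*(R)\qquad\text{for all }R\ge0.\tag{8}$$
*For every $\xi'>1-2/e$, there is a full-support binary pair for which no test has $E^L(\phi,R)\ge\xi'E^*(R)$ for all $R$.*

*Remark 2.* By (3), $\phi^*$ decides 1 exactly when $I_{(\hat T,\hat P_1)}(\pi)<I_{(\mathrm{Bern}(q),\mathrm{Bern}(p))}(\pi)$ for some $\pi$. It therefore runs Gutman's statistic [13] at all weights. It depends on $\hat P_2$ only through $K$.

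*Remark 3.* Theorem 3 allows unrelated radii under the two hypotheses, but Theorem 4 cannot. The balls are disjoint for the radii $(K,0)$ and for $(0,K)$. By Lemma 1 with $Q=M$, every test has a zero exponent in one of these cases.

*Example 1.* Let $\hat P_1=\mathrm{Bern}(\delta)$ and $\hat P_2=\mathrm{Bern}(1/2)$, with $\delta\to0$. Then $K\to\log(5/4)$ and $E^*(0)\to\log2$. A test that keeps a positive exponent for all $R<K$ has, in the limit, an exponent of at most $d(0.2\|0.5)\approx0.193$ when there is no mismatch. This is about $0.278$ of the Chernoff information.

## Appendix

### A. Proof of Theorem 1

Let $\imath=\log(\hat P_2/\hat P_1)$, and suppose that each $R<K$ admits a threshold with positive exponent. By the law of large numbers, $\mathbb E_{P_1}[\imath]\le\mathbb E_{P_2}[\imath]$ for all $P_i\in\mathcal B(\hat P_i,R)$. Mixing $P_i$ with $\hat P_i$ and taking limits extends this to $R=K$.

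Since $M$ lies in both balls of radius $K$, it maximizes $\mathbb E_P[\imath]$ over $\mathcal B(\hat P_1,K)$. The KKT conditions then make $\imath$ an affine function of $\hat P_1/M$, and hence of $U=w\hat P_2/M$. But $\imath=\log(U/\bar U)+\text{const}$. The second derivative of $\log(u/\bar u)$ has one zero, so this function meets a line at most three times. Thus $U$ takes at most three values, a contradiction. ∎

### B. Proof of Lemma 1

For some $i$, we have $Q^n[\phi\ne i]\ge1/2$ for infinitely many $n$. Along these $n$, the strong converse of Stein's lemma gives $P^n[\phi\ne i]\ge e^{-nD(Q\|P)-o(n)}$ for every $P$. This proves the first claim and the necessity of the criterion.

If the criterion holds, every type on which the stated test rejects hypothesis $i$ has $F(\hat T,\hat P_i,R)\ge e_i(R)$ for all $R$. By the method of types [3], the error probability is at most $(n+1)^{|\mathcal X|}e^{-ne_i(R)}$ throughout $\mathcal B(\hat P_i,R)$. ∎

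### C. Proof of Theorem 2

Lemma 1 gives (b)⇒(c).

For (c)⇒(a), suppose $I_W(\pi)<I_V(\pi)$ and let $R_i=D(\hat P_i\|M_\pi)$. The balls of $W$ with these radii meet. By (2), those of $V$ do not. Hence $e_i(R)=\varepsilon\mathbb 1\{R\le R_i\}$ is achievable for $V$ when $\varepsilon>0$ is small, but not for $W$.

For (a)⇒(b), it suffices by separation to show that, for all positive $\alpha_i,\lambda_i$,
$$\Gamma_W=\min_{Q,P_1,P_2}\sum_{i=1}^2\big[\alpha_iD(\hat P_i\|P_i)+\lambda_iD(Q\|P_i)\big]$$
satisfies $\Gamma_W\ge\Gamma_V$. Minimizing over $P_1,P_2$ by (2) leaves $\sum_xg(u_x,Q(x))$, where $u_x=(\hat P_1(x),\hat P_2(x))$ and
$$g(u,z)=\sum_i\Big[\alpha_iu_i\log\frac{u_i}{m_i}+\lambda_iz\log\frac z{m_i}\Big],\qquad m_i=\frac{\alpha_iu_i+\lambda_iz}{\alpha_i+\lambda_i}.$$

For $u\ne0$, the derivative $\partial_zg=\sum_i\lambda_i\log(z/m_i)$ increases strictly from $-\infty$ to $\nu_0=\sum_i\lambda_i\log(1+\alpha_i/\lambda_i)$. For $\nu<\nu_0$, let
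$$f_\nu(u)=\min_{z\ge0}\,[g(u,z)-\nu z].$$
This function is continuous and homogeneous of degree one. Its minimizer $z_\nu(u)$ is unique, and $\sum_xz_\nu(u_x)$ runs continuously from $0$ to $\infty$ as $\nu$ increases. The sum equals one for some $\nu$, so
$$\Gamma_W=\max_{\nu<\nu_0}\Big[\nu+\sum_xf_\nu(u_x)\Big].\tag{9}$$

The Hessian form of $g$ is
$$\sum_i\Big(\frac1{\alpha_iu_i}+\frac1{\lambda_iz}\Big)^{-1}\Big(\frac{du_i}{u_i}-\frac{dz}z\Big)^2 .$$
Put $u=(1,r)$ and $z(r)=z_\nu(1,r)$. Minimizing the form over $dz$ gives
$$k(r):=r^2\partial_r^2f_\nu(1,r)=\Big(\frac1{\alpha_1}+\frac1{\alpha_2r}+\frac1{\lambda_1z(r)}+\frac1{\lambda_2z(r)}\Big)^{-1}.\tag{10}$$

A *complete Bernstein function* has the form $A+Br+\int_{(0,\infty)}\frac r{r+s}\,\sigma(ds)$, where $A,B\ge0$ and $\sigma$ is a nonnegative measure with $\int(1+s)^{-1}\sigma(ds)<\infty$. These functions form a convex cone closed under pointwise limits, weighted geometric means and the operation $(1/k_1+1/k_2)^{-1}$ [14, Chs. 6–7].

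Now $z(r)$ is the unique positive fixed point of the increasing map
$$z\mapsto\big(e^\nu m_1^{\lambda_1}m_2^{\lambda_2}\big)^{1/(\lambda_1+\lambda_2)},$$
which exceeds $z$ exactly when $z<z(r)$. Its iterates from $z\equiv1$ therefore converge to $z(r)$. Each iterate is a complete Bernstein function of $r$. Hence so is $z(r)$, and by (10) so is $k(r)$. Since $k(r)\le\min\{\alpha_1,\alpha_2r\}$, its representation has $A=B=0$ and $\int(1+1/s)\,\sigma(ds)<\infty$.

Write $I_W(\pi)=\sum_xj_\pi(u_x)$, where
$$j_\pi(u)=\bar\pi u_1\log\frac{u_1}{\bar\pi u_1+\pi u_2}+\pi u_2\log\frac{u_2}{\bar\pi u_1+\pi u_2}.$$
With $s=\bar\pi/\pi$, we have $r^2\partial_r^2j_\pi(1,r)=\bar\pi r/(r+s)$. Let $\omega_\nu$ be the image of the finite measure $(1+1/s)\sigma(ds)$ under $s\mapsto\pi$. Then $f_\nu-\int j_\pi\,\omega_\nu(d\pi)$ has zero second derivative along $u=(1,r)$. By homogeneity and continuity it is linear in $u$. Thus
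$$\sum_xf_\nu(u_x)=\kappa_\nu+\int I_W(\pi)\,\omega_\nu(d\pi),$$
where $\kappa_\nu$ and $\omega_\nu\ge0$ do not depend on $W$. By (9), $\Gamma_W\ge\Gamma_V$. ∎

### D. Proof of Lemma 2

Under $M$, the variable $U=w\hat P_2/M$ has mean $w$ and at least two atoms in $(0,1)$. Conversely, any finitely supported law $m$ on $[0,1]$ with mean $w$ defines a pair $(\bar u\,m(u)/\bar w,\ u\,m(u)/w)$. Suppose $m$ gives the same expectations as $U$ to
$$1,\quad u,\quad u\log u,\quad\bar u\log\bar u.\tag{11}$$
Then both members of this pair have relative entropy $K$ from $m$, so its capacity is $K$.

For $\varphi$ in the span of (11), $u\bar u\varphi''$ is affine. By Rolle's theorem, a nonzero $\varphi$ has at most three zeros, with interior double zeros counted twice. So (11) is a Chebyshev system. For a Chebyshev system of four functions, the moments of a law with at least two interior atoms have two principal representations [15, Ch. II]. One is supported on two interior points, and the other on $\{0,u_0,1\}$ with $u_0$ interior. They define $W_b$ and $W_e$, respectively.

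We have $I_W(\pi)=\mathbb E[\psi(U)]$ for $\psi(u)=j_\pi(\bar u/\bar w,u/w)$. For $\pi\notin\{0,w,1\}$, the function
$$u\bar u\,\psi''(u)=\frac{\pi\bar\pi}{\bar\pi w\bar u+\pi\bar wu}$$
is strictly convex. Choose $\varphi$ to agree with $\psi$ at the atoms of one representation, and in first derivative at its interior atoms.

Then $(\psi-\varphi)'$ has three zeros in $(0,1)$. Consequently $(\psi-\varphi)''$ has signs $+,-,+$, and $(\psi-\varphi)'$ has signs $-,+,-,+$. This gives $\psi\ge\varphi$ for $W_b$ and $\psi\le\varphi$ for $W_e$. Taking expectations gives $I_{W_b}(\pi)\le I_W(\pi)\le I_{W_e}(\pi)$. At the three excluded values of $\pi$, equality holds. ∎

### E. Proof of Theorem 3

We need three lemmas. Write
$$w_p=q/p,\qquad t_p(\rho)=\frac{Z_K(\rho^2K)}{\xi K},\qquad G(\rho)=\rho^2-1-2\log\rho .$$

**Lemma 3.** *Let $X,X'$ take values in $[0,x_1]$ and give the same expectations to $x$ and $x\log x$. Let $\psi$ be continuous, and twice differentiable on $(0,x_1)$ with $x\psi''(x)$ strictly decreasing. Let $0<x_0<x_1$.*

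*(i) If $X'\in\{x_0,x_1\}$, then $\mathbb E\psi(X)\ge\mathbb E\psi(X')$.*

*(ii) If $X'\in\{0,x_0\}$, then $\mathbb E\psi(X)\le\mathbb E\psi(X')$.*

*Proof.* Choose $\varphi$ in the span of $1,x,x\log x$ that agrees with $\psi$ at the two points, and in first derivative at $x_0$. Then $(\psi-\varphi)'$ has two zeros and $x(\psi-\varphi)''$ is strictly decreasing. So $(\psi-\varphi)'$ has signs $-,+,-$. Hence $\psi\ge\varphi$ in (i) and $\psi\le\varphi$ in (ii). ∎

**Lemma 4.** *Every pair of capacity $K\in(0,\log2)$, with zeros allowed, satisfies*
$$Z_K(R)\le F(M,\hat P_i,R)\le d(q\|1-e^{-R}),\qquad R\le K.\tag{12}$$
*Moreover, $w_p\in[1/e,1/2]$, and $w_p$ and $t_p(\rho)$ are non-decreasing in $p$.*

*Proof.* We first show that $\min\{w,\bar w\}\ge w_p$, a form of the Majani–Rumsey bound [16] that accounts for the capacity. Under $M$, let $X=\hat P_1/M\in[0,1/\bar w]$. The supports are not disjoint, so $e^K<1/\bar w$. Let $X'$ equal $0$ with probability $q$, and $e^K$ otherwise.

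Apply Lemma 3(ii) to $\psi(x)=-y\log y$ with $y=(1-\bar wx)/w$. It gives $K\ge d(q/w\|q)$, so $q/w\le p$ by (4). Thus $w\ge w_p$, and symmetrically $\bar w\ge w_p$. In particular, $w_p\le1/2$.

Erasing the output of the Z-channel independently of its input lowers the capacity to any smaller value and preserves the optimal input. Hence $w_p$ is non-decreasing. By (4), it tends to $1/e$ as $p\to0$.

Next, take $X=\hat P_i/M\le1/w_p$ and $\psi(x)=j_\pi(1,x)$, for which $x\psi''=\pi\bar\pi/(\bar\pi+\pi x)$. Use Lemma 3(i) with the likelihood ratio of $\mathrm{Bern}(p)$ to $\mathrm{Bern}(q)$, and Lemma 3(ii) with that of $\mathrm{Bern}(0)$ to $\mathrm{Bern}(q)$. By (3), these give the two sides of (12).

Finally, let $p'<p$ correspond to $K'$. Take the likelihood ratio of $\mathrm{Bern}(p)$ to $\mathrm{Bern}(q)$ and replace it by $1$ with probability $1-K'/K$. This multiplies the expectations of $x\log x$ and $\psi$ by $K'/K$. Its values are at most $1/w_{p'}$, so Lemma 3(i) and (3) give $t_p\ge t_{p'}$. ∎

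**Lemma 5.** *The functions $\sqrt{t_p}$ and $\sqrt G$ are convex on $(0,1]$.*

*Proof.* For $v$ smooth, concave and positive on $(q,p)$, consider the curve
$$E=\int_q^b\frac{s-q}{v(s)}ds,\qquad R=\int_b^p\frac{p-s}{v(s)}ds.$$
The choice $v(s)=s\bar s$ gives (5). The choice $q=0$, $p=1$, $v(s)=\bar s$ gives $E=G(\sqrt R)$.

Let $H_1=(b-q)^2/(2E)$ and $H_2=(p-b)^2/(2R)$. Then
$$d\sqrt E/d\sqrt R=-\sqrt{H_1/H_2}.\tag{13}$$
The $H_i$ are harmonic means of $v$ under triangular densities with means $b-(b-q)/3$ and $b+(p-b)/3$. By concavity,
$$H_1\le v(b)-v'(b)\frac{b-q}3,\qquad H_2\le v(b)+v'(b)\frac{p-b}3 .$$
Therefore
$$\frac d{db}\log\frac{H_1}{H_2}=\frac2{b-q}\Big(1-\frac{H_1}{v(b)}\Big)+\frac2{p-b}\Big(1-\frac{H_2}{v(b)}\Big)\ge0.$$
Since $R$ decreases with $b$, the slope (13) is non-decreasing in $R$. ∎

By (13), the tangent to $\sqrt{t_p}$ at $\rho=1$ gives $\xi t_p(\rho)\ge2Kq\bar q\,(1-\rho)^2/(p-q)^2$. Since $t_p$ is non-decreasing in $p$, we may let $p\to0$ on the right. This yields
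$$t_p(\rho)\ge\frac{2(1-\rho)^2}{\xi(e-1)^2}\ge2.56\,(1-\rho)^2,\tag{14}$$
which proves the second inequality in (7).

For the first inequality, consider a pair on two symbols. Any $Q$ lies on one side of $M$, say that of $\hat P_2$. For $R\le K$, the ball $\mathcal B(\hat P_1,R)$ lies on the other side. So $F(Q,\hat P_1,R)\ge F(M,\hat P_1,R)\ge Z_K(R)$ by (12). By Lemma 1, $(Z_K,Z_K)$ is achievable for every binary pair of capacity $K$. Lemma 2 and Theorem 2 extend this to $W$, and Lemma 1 shows that $\phi^*$ achieves it.

For the converse, suppose $E_1^L(\phi,R')>0$ for all $R'<K$. The distribution $Q=\bar\eta M+\eta\hat P_1$ lies in $\mathcal B(\hat P_1,\bar\eta K)$, so the index given by Lemma 1 must be 2. Letting $\eta\to0$ gives
$$E_2^L(\phi,R)\le F(M,\hat P_2,R).\tag{15}$$
By continuity of capacity, there are pairs $W_\delta=(\mathrm{Bern}(\delta),\mathrm{Bern}(p_\delta))$ of capacity $K$ with $p_\delta\to p$ as $\delta\to0$. Their optimal outputs tend to $\mathrm{Bern}(q)$, so the right side of (15) tends to $Z_K(R)$. ∎

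### F. Proof of Theorem 4

In this proof, $w$ denotes $w_p$. Put $\Phi=-\log\bar p$ and $L=-\log\bar b$, with $b$ as in (5). Identity (2) for the Z-channel reads
$$Z_K(R)=\bar wL+wR-K.\tag{16}$$

*Converse.* A test attaining a positive fraction of $E^*$ satisfies (15). The Chernoff information of $W_\delta$ is at least $-\log(\bar\delta^{\lambda}\bar p_\delta^{\,1-\lambda}+\delta^\lambda p_\delta^{1-\lambda})$ for every $\lambda\in(0,1)$. Its lower limit as $\delta\to0$ is therefore at least $\Phi$. The best attainable fraction thus has upper limit at most
$$Z_K(0)/\Phi=1-w-K/\Phi.$$
As $p\to0$, both $w$ and $K/\Phi$ tend to $1/e$. This proves the converse.

*Achievability.* Let $R=\rho^2K$ with $\rho\le1$, and write $t=t_p(\rho)$. By Theorem 3, it suffices to prove
$$E^*(R)\le Kt.\tag{17}$$

By Lemma 5 and (13), the tangent at $\rho=0$ gives
$$\sqrt{t_p(\rho)}\ge a_p-c_p\rho,\qquad a_p^2=\frac{\bar w\Phi-K}{\xi K},\qquad c_p^2=\frac{\bar w^2(e^\Phi-1)}{2\xi(\bar w\Phi-K)}.\tag{18}$$
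By Lemma 4, this line is also a lower bound for every larger $p$. Define
$$\tau=\frac1{\bar w-\xi}=\frac1{2/e-w},\qquad\mu=\frac{\Phi^2}{8K^2}.$$
The quantities $h(w)$, $\tau$ and $\mu$ are non-decreasing in $p$. For $\mu$, this follows from $\Phi/K=(1+\xi t_p(0))/\bar w$.

Table I evaluates these formulas. The entries $a_p$ and $h(w)$ are rounded down, and $c_p,\tau,\mu$ are rounded up.

**Table I**

| $p$ | $K$ | $w$ | $a_p$ | $c_p$ | $h(w)$ | $\tau$ | $\mu$ |
|---|---|---|---|---|---|---|---|
| $0^+$ | 0 | $1/e$ | 1.648 | 1.692 | 0.6578 | – | – |
| 0.5 | 0.22314 | 0.4 | 1.807 | 1.880 | 0.6730 | 2.979 | 1.207 |
| 0.75 | 0.38694 | 0.42783 | 1.993 | 2.139 | 0.6826 | 3.248 | 1.605 |
| 0.85 | 0.47510 | 0.44491 | 2.145 | 2.391 | 0.6870 | 3.439 | 1.994 |
| 0.9 | 0.52877 | 0.45630 | 2.274 | 2.639 | – | 3.579 | 2.371 |

**Step 1: $\rho\ge1/2$.** Data processing for two Poisson laws gives
$$d(1-e^{-x}\|1-e^{-y})\le x\log(x/y)-x+y.\tag{19}$$
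Taking $Q=M$ in (1) and using (12) and (19), we obtain
$$E^*(R)\le KG(\rho).\tag{20}$$
For $\rho\ge1/2$, Lemma 5 gives $G(\rho)\le4G(1/2)(1-\rho)^2$. Since $4G(1/2)=8\log2-3<2.55$, (14) proves (17).

From now on, $\rho\le1/2$. By Lemma 2 and Theorem 2, it suffices to treat an erasure pair of capacity $K$, and by symmetry we take $p_1\le p_2$. Merging its first two symbols gives a Z-channel of capacity at most $K$, so $p_2\le p$.

**Step 2: $p\ge0.9$.** Let $Q$ be the point mass on the middle symbol. Obtain $P_i$ from $\hat P_i$ by replacing $p_i$ with $\min\{p_i,b\}$. These distributions lie in the balls, so $E^*(R)\le L$. By (16),
$$\bar wL\le K(1+\xi t).\tag{21}$$
Hence (17) holds whenever $t\ge\tau$. Since $w\le1/2$, we have $\tau<4.25$.

Table I gives $\sqrt t\ge2.274-2.639\rho$. For $\rho\le0.08$, this implies $t>4.25$. On $[0.08,0.5]$, the same line lies above the convex function $\sqrt G$, because it does so at both endpoints: $G(0.08)<4.06$ and $G(0.5)<0.64$. On this interval, (20) proves (17).

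**Step 3: reduction to two pairs for $p\le0.9$.** At the prior $w$, the conditional entropy of the input given the output of the erasure pair is at least $h(w)-K$. By Gibbs' inequality, it is at most
$$\Lambda(p_1,p_2)=\bar w\bar p_1\log\frac{\bar q}{\bar w}+w\bar p_2\log\frac{\bar q}{w\bar p}.$$
This affine function decreases in both arguments. It equals $h(w)-K$ at $(0,p)$ and at $(s,s)$, where
$$s=\frac{K+\Delta}{h(w)+\Delta},\qquad\Delta=w\Phi-K.\tag{22}$$
Thus $(p_1,p_2)$ lies in the triangle with vertices $(0,0)$, $(0,p)$ and $(s,s)$.

By joint convexity of relative entropy, (1) is convex in $(\hat P_1,\hat P_2)$ for fixed $R$. It vanishes at $(0,0)$. It remains to bound it by $Kt$ at the other two vertices.

**Step 4: the vertex $(0,p)$.** We first prove
$$t\ge\tau(1-5\rho/4)^2.\tag{23}$$
Between consecutive rows of Table I with $p\ge1/2$, the value $a_p^2$ in the earlier row exceeds $\tau$ in the later row. Also $c_p\le5a_p/4$ in each row. This proves (23) for $1/2\le p\le0.9$.

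Now let $p\le1/2$, so that $1/e\le w\le0.4$. By (4),
$$\frac1w=p+e^{1-S},\qquad S=\sum_{k\ge1}\frac{p^k}{k(k+1)}\le\frac p2+\frac{p^2}6+\frac{p^3}8.$$
With $y=p/2+p^2/12$, we have $S\le y+y^2/2\le-\log(1-y)$. Hence
$$2\Big(w-\frac1e\Big)\le0.8\Big[\Big(\frac12-\frac1e\Big)p+\frac{p^2}{12}\Big]\le0.116p+0.048p^2.$$

On the other hand, $\Delta=\sum_{k\ge2}(w-w^k)p^k/k$. Its coefficient of $p^2$ is at least $0.116$. For $k\ge3$,
$$\frac{w-w^k}k\ge\frac{0.318}k\ge\frac{0.116}{k-1}+\frac{0.048}{k-2}.$$
Comparing coefficients gives
$$\Delta\ge(0.116p+0.048p^2)\Phi\ge2(w-1/e)\Phi.$$
It follows that $\Phi/K\ge\tau\ge e$ and $\bar w\Phi-K\ge\xi\Phi$. By (18), $a_p^2\ge\tau$ and
$$\frac{c_p^2}{a_p^2}\le\frac{(1-1/e)^2}{2e\xi^2}\cdot\frac{e^\Phi-1}\Phi\le\frac{1.053}{\log2}<\frac{25}{16}.$$
This completes the proof of (23).

In (1), choose $P_1=\mathrm{Bern}(1-e^{-R})$, $P_2=\mathrm{Bern}(b)$ and $Q=\mathrm{Bern}(z)$, where $z=1-e^{-2\rho K}\in[2\rho q,q]$. By (19) and (14),
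$$D(Q\|P_1)/K\le2\rho\log(2/\rho)-2\rho+\rho^2\le2.56(1-\rho)^2\le t.$$
The middle inequality holds at $\rho=1/2$. It extends to smaller $\rho$ because the derivative of its left side exceeds $-1.3$, while that of its right side is at most $-2.56$.

By monotonicity and convexity of $d(\cdot\|b)$ on $[0,b]$,
$$D(Q\|P_2)\le d(2\rho q\|b)\le(1-2\rho)L+2\rho\xi Kt.$$
By (21), this is at most $Kt$ provided that
$$1-2\rho\le(t/\tau)(1+2\xi w\tau\rho).$$
Since $w\tau\ge1$ and $2\xi>1/2$, this follows from (23) and the inequality $(1-5\rho/4)^2(1+\rho/2)\ge1-2\rho$.

**Step 5: the vertex $(s,s)$.** Since $e^{-K}=\bar w+we^{-\Phi}$, Hoeffding's lemma gives $\Delta\le\Phi^2/8$.

Fix an interval between consecutive rows of Table I. Take $h_0=h(w)$ and $\ell(\rho)=a_p-c_p\rho$ from its left endpoint, and $\mu$ from its right endpoint. Throughout the interval, $t\ge\ell(\rho)^2$. Since $K<h_0$, (22) gives
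$$s\le\frac{K+\mu K^2}{h_0+\mu K^2}\le\min\{s_0,\beta K\},$$
with $s_0$ and $\beta$ as in Table II.

The bound $s_0$ follows by evaluating this increasing function of $K$ at the right endpoint. The bound $\beta K$ is equivalent to
$$\mu K(1-\beta K)\le\beta h_0-1.$$
In the first two intervals, this holds because $\mu/(4\beta)\le\beta h_0-1$. In the last two, its left side is decreasing in $K$, and it holds at the left endpoint.

Let $y=\rho/\sqrt\beta$. Take $P_1=(se^{-y^2},\ \bar s,\ s(1-e^{-y^2}))$, let $P_2$ be its mirror image, and let $Q\propto\sqrt{P_1P_2}$. Then $D(\hat P_i\|P_i)=sy^2\le R$, and
$$D(Q\|P_i)=-\log\Big(\bar s+2s\sqrt{e^{-y^2}(1-e^{-y^2})}\Big).$$
The square root is at least $ye^{-3y^2/4}\ge y-\frac34y^3$. Moreover, $-s^{-1}\log(1-\theta s)$ increases with $s$ for $\theta\in(0,1]$. Hence
$$\frac{D(Q\|P_i)}K\le\Psi(\rho):=-\frac\beta{s_0}\log\Big(1-s_0+s_0\big(2y-\tfrac32y^3\big)\Big).$$

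The function $\Psi$ is convex on $[0,1/2]$. The tangents to $\ell^2$ at $0$ and $1/2$ meet at $\rho=1/4$, at height $\ell(0)\ell(1/2)$. So $\Psi\le\ell^2$ on the whole interval follows from the three comparisons in each row of Table II.

**Table II**

| $p$ | $\beta$ | $s_0$ | Upper bounds on $\Psi(0),\Psi(\frac14),\Psi(\frac12)$ | Lower bounds on $\ell(0)^2,\ \ell(0)\ell(\frac12),\ \ell(\frac12)^2$ |
|---|---|---|---|---|
| $(0,0.5]$ | 1.78 | 0.395 | 2.27, 1.31, 0.63 | 2.71, 1.32, 0.64 |
| $[0.5,0.75]$ | 1.82 | 0.687 | 3.08, 1.54, 0.70 | 3.26, 1.56, 0.75 |
| $[0.75,0.85]$ | 1.82 | 0.817 | 3.79, 1.65, 0.72 | 3.97, 1.84, 0.85 |
| $[0.85,0.9]$ | 1.82 | 0.883 | 4.43, 1.72, 0.73 | 4.60, 2.03, 0.90 |

This proves (17) in all cases, and with it (8). ∎
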